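\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\mC{\mathbb{C}}
\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\Gc{\mathcal{G}}
\def\Ec{\mathcal{E}}
\def\Ic{\mathcal{I}}
\def\rmd{\mathrm{d}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\def\bA{\mathbf{A}}\def\bD{\mathbf{D}}\def\bF{\mathbf{F}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}
\def\bP{\mathbf{P}}\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}
\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Array imaging of localized objects with super-resolution\\ in unknown random media}
\author{Claude}
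\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time reversal through a random medium refocuses on a spot set by an effective aperture, which can be far larger than the array. We prove that this super-resolution can be attained in imaging, where the medium is unknown. The data are one noisy response matrix of $M$ point scatterers in a plane, at one frequency, in one realization of a thick medium described by the It\^o--Schr\"odinger equation. We recover the positions up to a common translation, and the Green's function vectors and reflectivities up to a common phase. The method consists of linear least squares followed by one eigenvalue problem. It needs no grid and allows arbitrary multiple scattering between the scatterers. If these form a connected set on the scale of the focal spot, the requirements on the array, the optical depth and the noise are polynomial in $M$, even when the set extends far beyond the range of the memory effect. The gain over the Rayleigh limit can be arbitrarily large. Thus an unknown random medium can reveal an object which the same array, at the same noise level, cannot distinguish from a point in a homogeneous medium. The analysis rests on a fourth moment estimate that is uniform in the Fresnel number.
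\end{abstract}
\smallskip\noindent\textbf{AMS classification scheme numbers.} 35R30, 35R60, 78A46, 78A48

\section{Introduction}

An array of aperture $a$ in a homogeneous medium focuses waves of wavelength $\lambda$, at range $L$, on a spot of size $\lambda L/a$. Time reversal through a random medium can do much better \cite{DRF95,BPZ02}. The inhomogeneities send toward the array waves that would otherwise miss it, and the spot shrinks to $\lambda L/a_e$, where the effective aperture $a_e$ may greatly exceed $a$. In suitable regimes the refocusing is also statistically stable \cite{PRS04,GS16,GS17}. In time reversal, however, the medium itself carries out the backpropagation. In imaging it has to be computed, and the medium is not known. The usual conclusion is that randomness improves resolution in time reversal and degrades it in imaging \cite{BPTB02,MNPT23}.

In this paper we study the problem posed by Chai, Moscoso and Papanicolaou \cite{CMP15}: to find the positions and reflectivities of localized scatterers in a random medium from a narrow-band response matrix. Using a random phase model, they computed $a_e$ and showed that inner products of random Green's function vectors are self-averaging on large arrays. Their images, though, are formed from mixed inner products, in which one vector is replaced by its homogeneous counterpart. The mean of a mixed product decays exponentially with the optical depth and carries no effective aperture. We ask whether an image can be formed from the true inner products alone.

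Several methods go part of the way. Coherent interferometry \cite{BPT05} gains stability at the price of blur, and its two-point versions \cite{BK17,BG19} recover offsets between scatterers at the resolution $\lambda L/a$ of a homogeneous medium. Dictionary learning followed by multidimensional scaling estimates and orders the Green's function vectors from data for many different sparse scenes \cite{MNPT23}, and simulations show that such data sets can give super-resolution \cite{CLMNPT25}. The closest work is that of Bartels, Pinaud and Varughese \cite{BPV24} and of Bartels and Pinaud \cite{BP26}. They extract the Green's functions from the singular vectors of a reflection matrix by blind source separation, and give conditions for this step to succeed. They then read relative positions, though not reflectivities, from shifts between speckle patterns, with a resolution given by the speckle size. Zhu et al.\ \cite{Zhu22} chained such shifts to image beyond the range of the memory effect, and our connectivity assumption expresses the same idea. We know of no earlier proof, starting from a wave equation for a thick medium, that one response matrix yields the object at the resolution $\lambda L/a_e$.

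Theorems~\ref{thm:support} and \ref{thm:reflectivity} give such a result, with non-asymptotic bounds that are uniform in $a_e/a$. The scatterers may be any fixed fraction of a focal spot apart, so their Green's function vectors may be strongly correlated. No preliminary separation of these vectors is needed.

The idea is as follows. The response matrix gives the span of the Green's function vectors. We restrict to this span a family of operators that shift and tilt the field on the array. The resulting matrices are self-averaging, but they come in an unknown basis. They satisfy a commutation relation with the diagonal matrix of the scatterers' coordinates, and this relation is linear and does not depend on the basis. We solve it by least squares, and the eigenvalues of the solution are the positions. This last step resembles ESPRIT \cite{RK89}, although the shift invariance on which ESPRIT relies is absent here. As in \cite{CMP15}, the reflectivities are found in a second step from the Foldy--Lax equations.

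The paper has the following plan. The data are described in \S\ref{sec:model} and their statistical stability in \S\ref{sec:stability}. In \S\ref{sec:imaging} we give the method, the recovery theorems and the limits of resolution. We conclude in \S\ref{sec:conclusions}. All proofs are in the appendix.

\section{Data model}\label{sec:model}

The scatterers lie in a plane parallel to the array, at distance $L$ from it. We measure the range $z$ in units of $L$, starting from that plane, and cross-range vectors $x,y\in\mR^2$ in units of the correlation length $l$ of the medium. In the white-noise paraxial regime \cite{DP84,GS16} the wave envelope satisfies the It\^o--Schr\"odinger equation
\begin{equation}\label{eq:IS}
\rmd\psi=\frac{\rmi\theta}{2}\nabla_x^2\psi\,\rmd z-\frac{\tau}{2}\psi\,\rmd z+\rmi\sqrt\tau\,\psi\,B(\rmd z,x),
\qquad \theta=\frac{\lambda L}{2\pi l^2}.
\end{equation}
Here $\tau$ is the optical depth: the coherent intensity is reduced by the factor $\rme^{-\tau}$. The real centered Gaussian field $B$ has covariance
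\[
\mE B(z,x)B(z',x')=\min(z,z')R(x-x'),\qquad R(x)=\int\rme^{\rmi k\cdot x}S(k)\,\rmd k .
\]
We assume that $S$ is a bounded radial probability density with a finite fourth moment, and we fix $l$ by $\int|k|^2S\,\rmd k=2$. The Green's function from $y$ to a point $x$ of the array is
\[
G(x,y)=\frac{\rme^{\rmi|x-y|^2/2\theta}}{2\pi\rmi\theta}\,W(x,y).
\]
The random factor $W$ is given in Appendix~\ref{app:green}. It satisfies $\mE|W|^2=1$, and $W\equiv1$ in a homogeneous medium.

We treat the array as a continuum with weight $\chi(x)=(\pi a^2)^{-1/2}\rme^{-|x|^2/2a^2}$; for finite arrays see Remark~\ref{rem:finite}. After known factors are removed, the Green's function vector of $y$ is the element of $L^2(\mR^2)$ given by
\begin{equation}\label{eq:g}
g_y(x)=\chi(x)\,\rme^{\rmi(|y|^2-2x\cdot y)/2\theta}\,W(x,y).
\end{equation}
For scatterers at $y_1,\dots,y_M$, let $\Gc=[g_{y_1}\cdots g_{y_M}]:\mC^M\to L^2(\mR^2)$. The response matrix, with kernel $\sum_{j,k}T_{jk}g_{y_j}(x)g_{y_k}(x')$, is
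\begin{equation}\label{eq:P}
\bP=\Gc\bT\Gc^T,\qquad \bT=\big(\diag(1/\alpha_j)-\boldsymbol\Gamma\big)^{-1}.
\end{equation}
This is the Foldy--Lax model used in \cite{CMP15}. The $\alpha_j$ are the reflectivities, and the coupling matrix $\boldsymbol\Gamma$ has zero diagonal. We allow $\boldsymbol\Gamma$ to be unknown and arbitrary, provided that the inverse in \eqref{eq:P} exists. The data are
\begin{equation}\label{eq:noise}
\widetilde\bP=\bP+\Ec,\qquad \|\Ec\|\le\delta\,\sigma_{\min}(\bT),
\end{equation}
where $\Ec$ is any compact operator. Norms of operators are spectral norms, except for the Frobenius norm $\|\cdot\|_F$, and $f^*g=\int\bar fg$.

Three lengths govern the problem:
\begin{equation}\label{eq:lengths}
a_e=\theta\sqrt{\tau/3},\qquad X=\frac{2}{\sqrt\tau},\qquad r=\frac{2\theta}{\sqrt{2a^2+a_e^2}}\le\sqrt3\,X .
\end{equation}
We shall see that $a_e$ is the effective aperture, $X$ is the range of the memory effect, and $r$ is, within a factor of two, the width of the time reversal focal spot. In physical units
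\[
r=\frac{\lambda L}{\pi\sqrt{2a^2+a_e^2}} .
\]
The only information about the medium used by our method is the number $a_e$.

\section{Statistical stability}\label{sec:stability}

Our first result controls quadratic functionals of the Green's function. The second moment formula is classical. The variance has been computed asymptotically in the scintillation regime \cite{GS16,GS17}, but we need a bound that holds for every $\theta$ and is polynomial in $\tau$. In this section constants depend only on $S$. Put
\[
\Psi(\xi,\Delta)=\int_0^1\big[1-R(z\xi+(1-z)\Delta)\big]\,\rmd z .
\]

\begin{proposition}\label{prop:variance}
Let $\tau\ge1$ and $\xi,y,y'\in\mR^2$, and set $I(x)=\overline{W(x+\xi/2,y)}\,W(x-\xi/2,y')$. Then $\mE I(x)=\rme^{-\tau\Psi(\xi,y-y')}$. Moreover, for all $\varphi\in L^1\cap L^2$ and all $\theta$,
\begin{equation}\label{eq:variance}
\mE\Big|\int\varphi\,(I-\mE I)\,\rmd x\Big|^2\le C\big(\tau\|\varphi\|_{L^1}\|\varphi\|_{L^2}+\tau^2\|\varphi\|_{L^2}^2\big).
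\end{equation}
\end{proposition}

Taking $|\varphi|=\chi^2$, we see that narrow-band time reversal is stable whenever $a\gg\tau$, however small $a$ is compared with $a_e$.

We apply this to the unitary operators
\begin{equation}\label{eq:V}
(V_uf)(x)=\rme^{-\rmi u\cdot(x+u/4)/\theta}f(x+u/2),\qquad u\in\mR^2 .
\end{equation}
This combination of a shift and a tilt on the array is a pure tilt in the plane at distance $L/3$ from it. That plane also appears in the generalized memory effect of Osnabrugge et al.\ \cite{Osn17}.

\begin{proposition}\label{prop:correlation}
Let $a\ge\tau\ge1$, $|y|,|y'|\le\rho$ and $\Delta=y-y'$. For all $u\in\mR^2$,
\begin{equation}\label{eq:correlation}
\Big(\mE\Big|g_y^*V_ug_{y'}-\rme^{-\frac{|\Delta|^2}{2X^2}}\rme^{-\frac{|u-\Delta|^2}{2r^2}}\Big|^2\Big)^{1/2}
\le C\Big(1+\frac{|u|}r\Big)\Big(\frac1\tau+\sqrt{\frac\tau a}+\frac{\rho}{a+a_e}\Big).
\end{equation}
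\end{proposition}

The correlation of two Green's function vectors therefore has a peak of width $r$ at their offset, and the peak fades when the offset exceeds $X$. A kernel of similar form, with the homogeneous width, underlies \cite{BK17}. At $u=0$ we obtain the time reversal spot $\exp[-(a^2+2a_e^2)|\Delta|^2/4\theta^2]$, so $a_e$ has the same meaning as in \cite{CMP15}.

\section{Active array imaging in random media}\label{sec:imaging}

We make the following assumptions on the positions, with $0<s\le1\le d$.
\begin{itemize}
\item[(A1)] Distinct scatterers are at least $sr$ apart.
\item[(A2)] The graph that joins scatterers at distance at most $dr$ is connected.
\item[(A3)] All scatterers lie in the image window $|y|\le\rho$.
\end{itemize}
From now on $c$ and $C$ denote positive constants that depend only on $S$ and $s$. The centroid of the scatterers is denoted by $y_c$.

\subsection{Support recovery}\label{subsec:support}

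Let $\bU:\mC^M\to L^2(\mR^2)$ have as columns the $M$ leading left singular vectors of $\widetilde\bP$. For $u\in\mR^2$ and $i=1,2$ we form the $M\times M$ matrices
\begin{equation}\label{eq:HJ}
\begin{aligned}
\bH(u)&=\frac1\pi\int\rme^{-|u-v|^2/2}\;\bU^*V_{rv}\bU\,\rmd v,\\
\bJ_i(u)&=\frac1\pi\int(2v_i-u_i)\,\rme^{-|u-v|^2/2}\;\bU^*V_{rv}\bU\,\rmd v .
\end{aligned}
\end{equation}
To see what they contain, put $t_j=(y_j-y_c)/r$ and $\gamma(t)=\rme^{-r^2|t|^2/2X^2}$. If $\bU$ were replaced by $\Gc$ and the error in \eqref{eq:correlation} were zero, we would obtain
\begin{equation}\label{eq:ideal}
H^0_{jk}(u)=\gamma(t_j-t_k)\,\rme^{-|u-t_j+t_k|^2/4},\qquad \bJ_i^0=\bY_i\bH^0-\bH^0\bY_i,
\end{equation}
where $\bY_i$ is the diagonal matrix of the $i$th coordinates of the $t_j$. In another basis of the signal subspace this relation reads $\bJ_i=\bZ_i^*\bH-\bH\bZ_i$, with $\bZ_i$ similar to $\bY_i$. We therefore let $\bZ_i$ be any solution of
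\begin{equation}\label{eq:LS}
\min_{\bZ\in\mC^{M\times M}}\|\bJ_i-\bZ^*\bH+\bH\bZ\|_*\qquad\text{s.t.}\qquad\re\tr\bZ=0,
\end{equation}
where
\[
\|\bA\|_*^2=\int\|\bA(u)\|_F^2\,(1+|u|^2)^{-4}\,\rmd u .
\]
This is a linear least squares problem over the reals. Identifying $\mC$ with $\mR^2$, we take as estimated positions $\hat y_1,\dots,\hat y_M$ the eigenvalues of $r(\bZ_1+\rmi\bZ_2)$.

\begin{theorem}\label{thm:support}
Assume (A1)--(A3), let $0<p<1$, and set
\begin{equation}\label{eq:eta}
\eps=\frac1\tau+\sqrt{\frac\tau a}+\frac\rho{a+a_e}+\delta,\qquad
\eta=(Md)^6\,\rme^{d^2r^2/X^2}\,\frac{\eps}{\sqrt p}.
\end{equation}
If $\eta\le c$, there is an event of probability at least $1-p$ on which, for every invertible $\bT$ and every $\Ec$ satisfying \eqref{eq:noise}, the estimates can be numbered so that
\[
\max_j|\hat y_j-(y_j-y_c)|\le C\eta\,r .
\]
\end{theorem}

\begin{remark}
The exponential in \eqref{eq:eta} is at most $\rme^{3d^2}$. It involves the distance between neighbors and not the diameter of the object. When $a\le a_e$, the diameter may be of order $MX$, so that most pairs of Green's function vectors are almost uncorrelated under every $V_u$.
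\end{remark}

\begin{remark}
The number $M$ need not be known. The proof gives $\sigma_M(\bP)\ge c\,\sigma_{\min}(\bT)$, so $M$ is the number of singular values of $\widetilde\bP$ that exceed the noise level in \eqref{eq:noise}.
\end{remark}

\begin{remark}\label{rem:finite}
The weight $\chi$ can be applied after recording. Suppose that we only have samples on a grid of spacing $h$ covering the disc $|x|\le ba$. We remove the known quadratic phase and extend them as piecewise constants in the disc, and by zero outside. By the second moment formula this changes each $g_{y_j}$ by at most $\rme^{-b^2/2}+Ch(1/X+\rho/\theta)$ in root mean square. The expected norm of the change in $\bP$ is at most $2M\|\bT\|$ times this, and the change can be included in $\Ec$.
\end{remark}

\subsection{Reflectivity estimation}

Let $v_j$ be a unit eigenvector of $\bZ_1+\rmi\bZ_2$ associated with $\hat y_j$. Take a Euclidean minimum spanning tree of the $\hat y_j$. Starting from any root, choose the phases of the $v_j$ so that
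\begin{equation}\label{eq:phase}
v_j^*\,\bH\big((\hat y_j-\hat y_k)/r\big)\,v_k>0
\end{equation}
whenever $j$ is the parent of $k$. With $^+$ denoting the pseudoinverse, set
\[
\widehat\Gc=\bU[v_1\cdots v_M],\qquad
\widehat\bT=\widehat\Gc^+\widetilde\bP(\widehat\Gc^+)^T,\qquad
1/\hat\alpha_j=(\widehat\bT^{-1})_{jj}.
\]

\begin{theorem}\label{thm:reflectivity}
Under the assumptions of Theorem~\ref{thm:support}, and on the same event, there is a real $\vartheta$ such that
\[
\|\widehat\Gc-\rme^{\rmi\vartheta}\Gc\|\le C\eta,\qquad
\|\widehat\bT-\rme^{-2\rmi\vartheta}\bT\|\le C\eta\|\bT\| .
\]
If in addition $\eta\|\bT\|\|\bT^{-1}\|\le c$, then $|1/\hat\alpha_j-\rme^{2\rmi\vartheta}/\alpha_j|\le C\eta\|\bT\|\|\bT^{-1}\|^2$ for all $j$.
\end{theorem}

In particular we obtain, for each scatterer, the illumination that a time reversal experiment would use to focus on it.

\subsection{Limits of resolution}

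The next result compares these theorems with what is possible in a homogeneous medium and in a known random medium. It also accounts for the undetermined translation.

\begin{proposition}\label{prop:limits}
Assume (A3) with $\rho\le a$.
\begin{itemize}
\item[(i)] In a homogeneous medium, $\bP$ is within $4M\|\bT\|\,a\rho/\theta$ of the response of a single scatterer at the origin with reflectivity $\sum_{j,k}T_{jk}$.
\item[(ii)] Let $\bT=\bI$. Moving one scatterer by a distance $h$ within the window, in the same realization of the medium, changes $\bP$ by at most $Ch/r$ in expected norm.
\item[(iii)] Let $\bT=\bI$ and $y_0\in\mR^2$. There is a coupling of two media, each with the law of \S\ref{sec:model}, in which the responses of $\{y_j+y_0\}$ and $\{y_j-y_0\}$ differ by at most $8Ma|y_0|/\theta$ in expected norm.
\end{itemize}
\end{proposition}

By (ii) and Markov's inequality, noise of level $\delta$ hides a displacement $c\delta r$ with probability at least $3/4$. The scale $r$ in Theorem~\ref{thm:support} therefore cannot be improved, even if the medium is known. By (iii), the centroid can be located only on the Rayleigh scale $\theta/a$, up to a factor of order $\delta/M$.

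To see the size of the gain, fix $M$, $s$, $d$ and $\bT$, and take $y_c=0$ and $\rho=Mdr$. Let $\delta$ be a sufficiently small multiple of $M^{-6}$, and put
\[
\tau=\delta^{-1},\qquad a=\delta^{-3}.
\]
Then $\eps\le4\delta$, and for every $\theta$ the object is recovered with probability $0.99$ to a small fraction of $r\le\sqrt{12\delta}$. Now let $\theta$ grow. The Rayleigh length $\theta/a$ tends to infinity. By (i), in a homogeneous medium the data of the object eventually lie within the noise of those of a single point. The comparison is fair because $\mE\|g_y\|^2=1$ in both media.

\section{Conclusions}\label{sec:conclusions}

The self-averaging that makes time reversal work is enough for imaging. For connected configurations of localized scatterers, one narrow-band response matrix determines the object at the resolution of the effective aperture, up to a translation and a constant phase. The reconstruction is non-iterative and is unaffected by multiple scattering between the scatterers, except through the conditioning of $\bT$.

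The results concern scatterers in one plane and the paraxial model, which neglects backscattering by the medium. The condition $\eta\le c$ requires a large optical depth. It also implies that the object is smaller than $l$, although it may be much larger than $X$. We do not claim that the powers in \eqref{eq:eta} or the condition $a\gg\tau$ are sharp, and we have not tested the method numerically.

\appendix
\section*{Appendix}

\section{The random Green's function}\label{app:green}

A configuration is a finite set $\omega=\{(z_m,k_m)\}\subset(0,1)\times\mR^2$. We write $|\omega|$ for its cardinality and $-\omega$ for the configuration with all $k_m$ reversed. On configurations of $n$ points we use the measure
\[
\rmd\omega=\mathbf 1_{z_1<\dots<z_n}\prod_m S(k_m)\,\rmd k_m\,\rmd z_m ,
\]
and the empty configuration has mass one. Write $B(\rmd z,x)=\int\rme^{\rmi k\cdot x}\widehat B(\rmd z,\rmd k)$, and let $\Ic(f)$ be the sum over $n$ of the $n$-fold iterated It\^o integrals of $f(\omega)$ against $\widehat B$. We use the following standard facts \cite[Ch.~1]{Nualart}:
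\[
\mE\,\Ic(f)=f(\emptyset),\qquad \mE|\Ic(f)|^2=\int|f|^2\,\rmd\omega,\qquad \overline{\Ic(f)}=\Ic\big(\overline{f(-\,\cdot)}\big),
\]
and the product formula $\Ic(f_1)\Ic(f_2)=\Ic(f)$, where
\begin{equation}\label{eq:product}
f(\omega)=\sum_{\omega_1\sqcup\omega_2=\omega}\int f_1(\omega_1\cup\omega')\,f_2(\omega_2\cup(-\omega'))\,\rmd\omega' .
\end{equation}
This formula is usually stated for finitely many orders. It extends to kernels bounded by $K^{|\omega|}$, because by hypercontractivity the $n$th term then has $L^4$ norm at most $C(\sqrt3K)^n/\sqrt{n!}$.

We identify $\omega$ with the vector measure $\sum k_m\delta_{z_m}$ and put
\[
\langle\omega,\ell\rangle=\sum_m k_m\cdot\ell(z_m),\qquad
Q(\omega,\omega')=\sum_{m,n}\beta(z_m,z_n')\,k_m\cdot k_n',
\]
with $\beta(z,z')=\min(z,z')-zz'$. The free propagator $U_t=\rme^{\rmi\theta t\nabla^2/2}$ satisfies
\[
U_t[\rme^{\rmi k\cdot x}\psi](x)=\rme^{\rmi k\cdot x-\rmi\theta t|k|^2/2}(U_t\psi)(x-\theta tk).
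\]
Applying this identity to each term of the Duhamel series of \eqref{eq:IS}, with initial condition $\delta_y$, gives $W(x,y)=\Ic(f_{x,y})$ with
\begin{equation}\label{eq:W}
f_{x,y}(\omega)=\rme^{-\tau/2}(\rmi\sqrt\tau)^{|\omega|}
\exp\Big(\rmi\langle\omega,\ell_{x,y}\rangle-\frac{\rmi\theta}2Q(\omega,\omega)\Big),\qquad \ell_{x,y}(z)=zx+(1-z)y .
\end{equation}
The field $W$ is mean square continuous, and we take a jointly measurable version. Omitting $Q$ gives the white-noise form of the random phase model of \cite{CMP15}, to which the proofs below apply as well.

\section{Proof of results in \S\ref{sec:stability}}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $\Delta=y-y'$ and $\bar y=(y+y')/2$. With a configuration $\omega$ we associate
\[
q=\sum_m z_mk_m,\qquad w(z)=z\xi+(1-z)\Delta+\theta\sum_m\beta(z,z_m)k_m .
\]
Apply \eqref{eq:product} with $f_1=f_{x-\xi/2,y'}$ and $f_2=\overline{f_{x+\xi/2,y}(-\,\cdot)}$. Since
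\[
Q(\omega_1+\omega',\omega_1+\omega')-Q(\omega_2-\omega',\omega_2-\omega')=Q(\omega,\omega_1-\omega_2+2\omega'),
\]
the integrand equals
\[
\rme^{-\tau}\tau^{|\omega'|}(\rmi\sqrt\tau)^{|\omega_1|}(-\rmi\sqrt\tau)^{|\omega_2|}
\exp\Big(\rmi\langle\omega,\ell_{x,\bar y}\rangle-\frac\rmi2\langle\omega_1-\omega_2,w\rangle-\rmi\langle\omega',w\rangle\Big).
\]
The integral over $\omega'$ gives $\exp(\tau\int_0^1R(w)\,\rmd z)$, and the sum over partitions factorizes. Hence $I(x)$ has the kernel
\[
\rme^{\rmi\langle\omega,\ell_{x,\bar y}\rangle}\,\rme^{-\tau\int_0^1[1-R(w)]\,\rmd z}\prod_m2\sqrt\tau\,\sin\frac{k_m\cdot w(z_m)}2 .
\]
Its value at $\omega=\emptyset$ is the stated mean. It depends on $x$ only through $\rme^{\rmi q\cdot x}$. With $\hat\varphi(q)=\int\varphi(x)\rme^{\rmi q\cdot x}\rmd x$, the left side of \eqref{eq:variance} is therefore
\begin{equation}\label{eq:positive}
\int_{\omega\ne\emptyset}|\hat\varphi(q)|^2\;\rme^{-\int_0^1\bar\nu(w(z))\,\rmd z}\prod_m\nu(k_m,w(z_m))\,\rmd\omega,
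\end{equation}
where
\[
\nu(k,w)=2\tau(1-\cos k\cdot w)\in[0,4\tau],\qquad \bar\nu(w)=\int\nu(k,w)S(k)\,\rmd k=2\tau[1-R(w)].
\]
This positive expansion reflects the known transport form of the fourth moment equation \cite{PBGS75}. We use it through the identity
\begin{equation}\label{eq:adapted}
w(z)=z\xi+(1-z)\Delta+\theta(1-z)q-\theta\sum_{z_m>z}(z_m-z)k_m .
\end{equation}
Fix $q$ and $z_*\in(0,1)$. Let $z$ run from $1$ down to $z_*$, and create points $(z,k)$ at the rate $\nu(k,w(z))S(k)$, with $w$ given by \eqref{eq:adapted}. The total rate is bounded and depends only on the points already created. The law of this jump process has total mass one, that is,
\begin{equation}\label{eq:mass}
\int_{\omega_+\subset(z_*,1)\times\mR^2}\rme^{-\int_{z_*}^1\bar\nu(w(z))\,\rmd z}\prod_{(z,k)\in\omega_+}\nu(k,w(z))\,\rmd\omega_+=1 .
\end{equation}

We split \eqref{eq:positive} into two parts. Suppose first that $\omega$ has a point with $z>1/\tau$, and let $(z_*,k_*)$ be the one with the smallest such $z$. Change variables from $k_*$ to $q$, so that $\rmd k_*=z_*^{-2}\rmd q$, and bound the factor $\nu S$ of this point by $4\tau\|S\|_\infty$. Drop the exponential on $(0,z_*)$. The points with $z<z_*$ lie in $(0,1/\tau]$; bounding $\nu$ by $4\tau$, they contribute at most $\rme^4$. The points with $z>z_*$ contribute one, by \eqref{eq:mass}. This part is thus at most
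\[
4\rme^4\tau\|S\|_\infty\|\hat\varphi\|_{L^2}^2\int_{1/\tau}^1z_*^{-2}\,\rmd z_*\le C\tau^2\|\varphi\|_{L^2}^2 .
\]

In the second part all points lie in $(0,1/\tau]$. Let $(z_*,k_*)$ be the last one, drop the exponential, and bound every $\nu$ by $4\tau$. For any $q'$,
\[
\int|\hat\varphi(q'+z_*k_*)|^2S(k_*)\,\rmd k_*\le\min\big(\|\varphi\|_{L^1}^2,\;Cz_*^{-2}\|\varphi\|_{L^2}^2\big),
\]
and the integral of the right side over $z_*>0$ is at most $C\|\varphi\|_{L^1}\|\varphi\|_{L^2}$. The other points again contribute at most $\rme^4$. This part is at most $C\tau\|\varphi\|_{L^1}\|\varphi\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correlation}]
Let $\Psi_0(\xi,\Delta)=(|\xi|^2+\xi\cdot\Delta+|\Delta|^2)/6$ and $n=\max(|\xi|,|\Delta|)$. The moment assumptions give $0\le R(x)-1+|x|^2/2\le C|x|^4$, and hence $0\le\Psi_0-\Psi\le Cn^4$. Since $S$ is a density, $1-R(x)\ge c\min(|x|^2,1)$. Also $|z\xi+(1-z)\Delta|\ge n/2$ on an interval of length $1/4$, so $\Psi\ge c\min(n^2,1)$. It follows that, for all $\xi$ and $\Delta$,
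\begin{equation}\label{eq:gauss}
0\le\rme^{-\tau\Psi}-\rme^{-\tau\Psi_0}\le\rme^{-c\tau\min(n^2,1)}\min(1,C\tau n^4)\le C/\tau .
\end{equation}

From \eqref{eq:g} and \eqref{eq:V}, with $\bar y=(y+y')/2$,
\[
g_y^*V_ug_{y'}=\rme^{-\rmi\bar y\cdot(\Delta+u/2)/\theta-|u|^2/16a^2}\int\varphi(x)\,\overline{W(x-u/4,y)}\,W(x+u/4,y')\,\rmd x,
\]
where $\varphi=\chi^2\rme^{\rmi x\cdot(\Delta-u)/\theta}$. Here $\|\varphi\|_{L^1}=1$ and $\|\varphi\|_{L^2}\le1/a$. By Proposition~\ref{prop:variance} the integral has standard deviation at most $C\sqrt{\tau/a}$, and its mean is
\[
\rme^{-a^2|u-\Delta|^2/4\theta^2}\,\rme^{-\tau\Psi(-u/2,\Delta)}.
\]
Now
\[
\Psi_0(-u/2,\Delta)=\frac{|u-\Delta|^2}{24}+\frac{|\Delta|^2}8,\qquad \frac1{r^2}=\frac{a^2}{2\theta^2}+\frac\tau{12}.
\]
By \eqref{eq:gauss}, the mean is within $C/\tau$ of the Gaussian in \eqref{eq:correlation}.

The factor in front of the integral has modulus at most one, and differs from one by at most $\rho(|u-\Delta|+2|u|)/\theta+|u|/a$. After multiplication by $\rme^{-|u-\Delta|^2/2r^2}$ this is at most $C(1+|u|/r)(\rho r/\theta+r/a)$. Finally, $r/\theta\le C/(a+a_e)$ and $r/a\le C\sqrt{\tau/a}$.
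\end{proof}

\section{Proof of results in \S\ref{sec:imaging}}

We use $t_j$, $\gamma$ and $\bH^0$ from \S\ref{subsec:support}, and put
\[
\gamma_0=\rme^{-d^2r^2/2X^2},\qquad A^0_{jk}(v)=\gamma(t_j-t_k)\,\rme^{-|v-t_j+t_k|^2/2}.
\]
A set is called $s$-separated if its points are at least $s$ apart. We need three lemmas. The first is a standard argument of Ingham type.

\begin{lemma}\label{lem:ingham}
Let $\Sigma\subset\mR^2$ be finite and $s/2$-separated, and let $t\in\Sigma$. There is a function $f$ with $|f|\le C$ and spectrum in the disc of radius $C$ such that $f(t)=1$ and $f=0$ on $\Sigma\setminus\{t\}$. Moreover, $c\bI\le\bA^0(0)\le C\bI$.
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $\zeta$ with $\zeta(0)=1$ and spectrum in the unit disc. For $\Omega$ large enough, depending only on $s$, the off-diagonal entries in each row of $[\zeta(\Omega(t'-t''))]_{t',t''\in\Sigma}$ have absolute sum at most $1/2$. This matrix is then within $1/2$ of the identity on both $\ell_1$ and $\ell_2$. The interpolation problem is thus solved by $f=\sum_{t'}c_{t'}\zeta(\Omega(\cdot-t'))$ with $\sum|c_{t'}|\le2$.

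The entries of $\bA^0(0)$ are $\rme^{-b|t_j-t_k|^2/2}$ with $b=1+r^2/X^2\in[1,4]$. Its row sums are bounded, which gives the upper bound. The Fourier transform of $\rme^{-b|\cdot|^2/2}$ dominates $c$ times that of $\zeta(\Omega\,\cdot)$, so $\bA^0(0)\ge c[\zeta(\Omega(t_j-t_k))]\ge c\bI/2$.
\end{proof}

For a finite measure $\mu$ on $\mR^2$, let $\|\mu\|_*$ be the norm $\|\cdot\|_*$ of the scalar function $u\mapsto\int\rme^{-|u-v|^2/4}\rmd\mu(v)$.

\begin{lemma}\label{lem:match}
Let $\Sigma$ and $\Sigma'$ be finite and $s$-separated, and let
\[
\mu=\sum_{t\in\Sigma}b_t\gamma(t)\delta_t-\sum_{t'\in\Sigma'}b'_{t'}\gamma(t')\delta_{t'} .
\]
There is a constant $C_1$, depending only on $s$, with the following property. Let $e>C_1d^5\gamma_0^{-1}\|\mu\|_*$, and let $t\in\Sigma$ satisfy $|t|\le d$ and $|b_t|>e$. Then some $t'\in\Sigma'$ satisfies
\[
|t-t'|<s/2,\qquad |t-t'|\le e/|b_t|,\qquad |b_t-b'_{t'}|\le e .
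\]
\end{lemma}

\begin{proof}
Suppose that $F$ has spectrum in a fixed disc and that $|F(v)|\le C(1+|v-t|)^{-10}$. Let $\zeta_1$ be a Schwartz function whose Fourier transform on this disc is the reciprocal of that of $\rme^{-|\cdot|^2/4}$. Then $F=(F*\zeta_1)*\rme^{-|\cdot|^2/4}$, and $F*\zeta_1$ has the same decay as $F$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
\Big|\int F\,\rmd\mu\Big|\le e_0:=Cd^4\|\mu\|_* .
\end{equation}

At most one $t'\in\Sigma'$ satisfies $|t-t'|<s/2$. Lemma~\ref{lem:ingham} gives functions $f_1,f_2$, both equal to one at $t$, such that $f_1$ vanishes on $\Sigma\setminus\{t\}$ and $f_2$ vanishes at all points of $\Sigma'$ other than this $t'$. Put $f=\zeta(\cdot-t)f_1f_2$. If there is no such $t'$, then \eqref{eq:test} with $F=f$ gives $|b_t|\gamma_0\le e_0$, which contradicts $|b_t|>e$ when $C_1$ is large. So $t'$ exists. Taking $F=f$, and then the two components of $F(v)=(v-t')f(v)$, we get
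\[
|b_t-\varkappa b'_{t'}|\le e_0/\gamma_0,\qquad |b_t|\,|t-t'|\le2e_0/\gamma_0,\qquad\text{where }\varkappa=\frac{\gamma(t')f(t')}{\gamma(t)} .
\]
The second inequality gives $|t-t'|\le e/|b_t|$ and also $|t-t'|\le C/(C_1d)$. By Bernstein's inequality $|\nabla f|\le C$, and $|\nabla\log\gamma|\le Cd$ between $t$ and $t'$. For large $C_1$ we thus have $|\varkappa-1|\le Cd|t-t'|\le1/2$, and
\[
|b_t-b'_{t'}|\le2|b_t-\varkappa b'_{t'}|+2|\varkappa-1||b_t|\le Cd\,e_0/\gamma_0\le e .\qedhere
\]
\end{proof}

The third lemma shows that the commutation relation determines the coordinates, with a polynomial stability constant.

\begin{lemma}\label{lem:rigid}
Assume (A1) and (A2). Every $\bD\in\mC^{M\times M}$ with $\re\tr\bD=0$ satisfies
\[
\|\bD\|_F\le CM^2d^5\gamma_0^{-1}\,\|\bD^*\bH^0-\bH^0\bD\|_* .
\]
\end{lemma}

\begin{proof}
Take any $e>C_1d^5\gamma_0^{-1}\|\bD^*\bH^0-\bH^0\bD\|_*$. It suffices to show that all entries of $\bD$ are at most $CMe$ in modulus. The $(j,k)$ entry of $\bD^*\bH^0-\bH^0\bD$ is the convolution of $\rme^{-|\cdot|^2/4}$ with
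\[
\sum_n\overline{D_{nj}}\,\gamma(t_n-t_k)\,\delta_{t_n-t_k}-\sum_mD_{mk}\,\gamma(t_j-t_m)\,\delta_{t_j-t_m} .
\]
By Lemma~\ref{lem:match}, if $|t_n-t_k|\le d$ and $|D_{nj}|>e$, there is an $m$ such that $|\overline{D_{nj}}-D_{mk}|\le e$ and such that $|(t_m-t_k)-(t_j-t_n)|$ is less than $s/2$ and at most $e/|D_{nj}|$.

For $k=n$, separation forces $m=j$. Exchanging $j$ and $n$ if necessary, we conclude that
\begin{equation}\label{eq:herm}
|\overline{D_{nj}}-D_{jn}|\le2e\qquad\text{for all }j,n,
\end{equation}
the inequality being trivial when both entries are at most $e$ in modulus. Consequently, if $|t_n-t_k|\le d$ and $|D_{jn}|>4e$, there is an $m$ with
\begin{equation}\label{eq:step}
|D_{mk}-D_{jn}|\le3e,\qquad |(t_m-t_k)-(t_j-t_n)|\le\min\Big(\frac s2,\frac{2e}{|D_{jn}|}\Big).
\end{equation}
A large entry thus reappears in each neighboring column, with almost the same offset. We follow it until it would have to leave the object.

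Let $j\ne n$, put $v=t_j-t_n$, and suppose that $b=|D_{jn}|>10Me$. Choose $n^*$ to maximize $v\cdot t_{n^*}$. By (A2) there is a path from $n$ to $n^*$ with fewer than $M$ edges. We apply \eqref{eq:step} along it. All entries we meet have modulus at least $b-3Me>b/2>4e$, so every step is allowed. We end with an index $m$ for which
\[
|t_m-t_{n^*}-v|\le4Me/b .
\]
Since $v\cdot(t_m-t_{n^*})\le0$, the left side is at least $|v|\ge s$. Hence $b\le4Me/s$. In all cases, therefore, the off-diagonal entries are bounded by $10Me/s$.

For $j=n$, \eqref{eq:step} forces $m=k$. Diagonal entries at neighboring points thus differ by at most $3e$ if one of them exceeds $4e$ in modulus, and by at most $8e$ otherwise. By (A2) any two differ by at most $8Me$. Their real parts sum to zero, and their imaginary parts are at most $e$ in modulus by \eqref{eq:herm}. So they are bounded by $9Me$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
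Put
\[
\eps_1=M\eps/\sqrt p,\qquad \eps_2=M^3d^6\gamma_0^{-1}\eps_1=\gamma_0\eta/M^2 .
\]
The hypothesis implies $a\ge\tau\ge1$. Let $\bA(v)=\Gc^*V_{rv}\Gc$. By Proposition~\ref{prop:correlation} and Markov's inequality, with probability at least $1-p$,
\begin{equation}\label{eq:event}
\|\bA(0)-\bA^0(0)\|_F^2+\int\frac{\|\bA(v)-\bA^0(v)\|_F^2}{(1+|v|^2)^3}\,\rmd v\le C\eps_1^2 .
\end{equation}
This event does not involve $\bT$ or $\Ec$, and the rest of the proof is deterministic.

By \eqref{eq:event} and Lemma~\ref{lem:ingham}, the singular values of $\Gc$ lie in $[c,C]$. Hence $\sigma_M(\bP)\ge c\,\sigma_{\min}(\bT)$, and $\bT\Gc^T$ has a right inverse of norm at most $C/\sigma_{\min}(\bT)$. Since $\bP$ has rank $M$,
\[
\|(\bI-\bU\bU^*)\bP\|\le\sigma_{M+1}(\widetilde\bP)+\|\Ec\|\le2\|\Ec\| .
\]
With $\bF=\bU^*\Gc$ we obtain
\begin{equation}\label{eq:F}
\|\Gc-\bU\bF\|\le C\delta,\qquad \|\bF\|+\|\bF^{-1}\|\le C .
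\end{equation}
As $V_{rv}$ is unitary, \eqref{eq:event} remains true with $\bF^*\bU^*V_{rv}\bU\bF$ in place of $\bA(v)$. Put $\bH'=\bF^*\bH\bF$ and $\bJ_i'=\bF^*\bJ_i\bF$. The kernels in \eqref{eq:HJ} satisfy
\[
\frac{(1+|2v-u|)\,\rme^{-|u-v|^2/2}}{(1+|u|^2)^2}\le\frac{C\,\rme^{-|u-v|^2/4}}{(1+|v|^2)^{3/2}} .
\]
Young's inequality gives the first of the following bounds, and the Cauchy--Schwarz inequality applied to \eqref{eq:HJ} gives the second:
\begin{equation}\label{eq:close}
\|\bH'-\bH^0\|_*+\|\bJ_i'-\bJ_i^0\|_*\le C\eps_1,\qquad
\|\bH'(u)-\bH^0(u)\|_F\le C(1+|u|)^3\eps_1 .
\end{equation}

For any $\bZ$, with $\bZ'=\bF^{-1}\bZ\bF$,
\[
\bF^*(\bJ_i-\bZ^*\bH+\bH\bZ)\bF=\bJ_i'-\bZ'^*\bH'+\bH'\bZ' .
\]
The matrix $\bF\bY_i\bF^{-1}$ has trace zero, and $\|\bY_i\|\le Md$. By \eqref{eq:ideal}, \eqref{eq:F} and \eqref{eq:close}, its residual in \eqref{eq:LS} is at most $CMd\eps_1$. The same then holds for the minimizer. Subtracting the two residuals, we find that $\bD_i=\bF^{-1}\bZ_i\bF-\bY_i$ satisfies
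\[
\|\bD_i^*\bH^0-\bH^0\bD_i\|_*\le CMd\eps_1+C\eps_1\|\bD_i\|_F,\qquad \re\tr\bD_i=0 .
\]
We apply Lemma~\ref{lem:rigid}. The last term can be absorbed because $M^2d^5\gamma_0^{-1}\eps_1\le\eta$ is small, and we get $\|\bD_i\|_F\le C\eps_2$. Regarding the $t_j$ as complex numbers,
\begin{equation}\label{eq:diag}
\|\bF^{-1}(\bZ_1+\rmi\bZ_2)\bF-\diag(t_j)\|\le C\eps_2<s/4 .
\end{equation}
The discs of radius $C\eps_2$ around the $t_j$ are disjoint. By the Bauer--Fike theorem and continuity of the eigenvalues, each contains exactly one eigenvalue. Since $\eps_2\le\eta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflectivity}]
Let $\mathbf e_j$ be the standard basis vectors. By \eqref{eq:diag} and (A1), the part of $\bF^{-1}v_j$ orthogonal to $\mathbf e_j$ has norm at most $C\eps_2$. Also $\|\bF\mathbf e_j\|=1+O(\eps_1)$, by \eqref{eq:event} and \eqref{eq:F}. Hence
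\[
\bF^{-1}v_j=\rme^{\rmi\vartheta_j}\mathbf e_j+O(\eps_2)
\]
for some real $\vartheta_j$.

A minimum spanning tree minimizes the length of the longest edge. By (A2), each of its edges $(j,k)$ therefore satisfies $|t_j-t_k|\le d+C\eps_2$. Since $(dr/X)\gamma_0\le1$, we have $d\eps_2r^2/X^2\le C\eta$, and so $\gamma(t_j-t_k)\ge\gamma_0/2$. Using \eqref{eq:close} and $\|\bH'(u)\|\le C$, we get
\[
v_j^*\,\bH\big((\hat y_j-\hat y_k)/r\big)\,v_k=\rme^{\rmi(\vartheta_k-\vartheta_j)}\gamma(t_j-t_k)+O(\eps_2).
\]
This is nonzero, so \eqref{eq:phase} can be imposed, and it gives $|\rme^{\rmi\vartheta_k}-\rme^{\rmi\vartheta_j}|\le C\eps_2/\gamma_0$. Let $\vartheta$ be the phase at the root. Summing along the tree gives $|\rme^{\rmi\vartheta_j}-\rme^{\rmi\vartheta}|\le C\eta/M$. With \eqref{eq:F}, every column of $\widehat\Gc-\rme^{\rmi\vartheta}\Gc$ has norm at most $C\eta/M$, which proves the first bound.

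It follows that $\|\widehat\Gc^+\|\le C$ and $\widehat\Gc^+\Gc=\rme^{-\rmi\vartheta}\bI+O(\eta)$. Substituting \eqref{eq:P} and \eqref{eq:noise} in the definition of $\widehat\bT$ gives the second bound. Under the additional assumption, a Neumann series gives $\|\widehat\bT^{-1}-\rme^{2\rmi\vartheta}\bT^{-1}\|\le C\eta\|\bT\|\|\bT^{-1}\|^2$. Finally, $(\bT^{-1})_{jj}=1/\alpha_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) When $W\equiv1$, \eqref{eq:g} gives $\|g_y-\chi\|\le2a\rho/\theta$. So $\Gc$ is within $2\sqrt M\,a\rho/\theta$ of $[\chi\cdots\chi]$. Both have norm at most $\sqrt M$, and the bound follows from \eqref{eq:P}.

(ii) Let $\Delta=y-y'$ and $\bar y=(y+y')/2$. The second moment formula and $\Psi\le\Psi_0$ give
\[
\mE\|g_y-g_{y'}\|^2=2-2\cos(\bar y\cdot\Delta/\theta)\,\rme^{-a^2|\Delta|^2/4\theta^2-\tau\Psi(0,\Delta)}\le C|\Delta|^2/r^2 .
\]
The change in $\bP$ has norm at most $(\|g_y\|+\|g_{y'}\|)\|g_y-g_{y'}\|$, and we apply the Cauchy--Schwarz inequality.

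(iii) In \eqref{eq:W}, replacing $y$ by $y\pm y_0$ amounts to replacing $B(\rmd z,x)$ by $B(\rmd z,x\pm(1-z)y_0)$, which has the same law. We can therefore couple the media so that the two configurations have the same factors $W$. Their Green's function vectors then differ by the factors $\rme^{2\rmi y_0\cdot(y_j-x)/\theta}$, and hence by at most $4a|y_0|/\theta$ in root mean square. We conclude as in (ii) and sum over $j$.
\end{proof}

\end{document}
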